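# Harmonics of the $\mathcal H_2$ Poles and the Order of Near-Optimal Controllers for the $\ell_1$ Multiblock Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The method of Elia and Dahleh approaches the $\ell_1$ multiblock problem by adding a long finite impulse response correction to the optimal $\mathcal H_2$ design. We ask what the closed-loop poles of that design say about the controller that the $\ell_1$ problem needs. Let $h(k)$ count the sums of at most $k$ pole frequencies that can be resolved within the decay times of the poles. Consider discrete-time plants that satisfy the standard rank assumptions, with order at most $n$ and at most $m$ disturbances and regulated outputs. Every such plant has a linear controller within a factor $1+\epsilon$ of optimal whose order is at most $C\epsilon^{-5}h(\lceil\epsilon^{-1/2}\rceil)$. Conversely, for every self-conjugate list of at most $n$ nonzero stable poles, some scalar plant with these poles needs order at least $c\,\epsilon\,h(\lceil\epsilon^{-1/2}\rceil)-n$. The constants depend only on $n$ and $m$, and not on the damping. The poles of the Youla parameter can be fixed in advance, which leads to a randomly sampled linear program whose size is polylogarithmic in the slowest time constant for fixed $n$, $m$, and $\epsilon$.**

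***Index Terms*—Computational methods, controller order, $\mathcal H_2$ control, $\ell_1$ control, rational approximation.**

## I. Introduction

The $\ell_1$ problem is a linear program of infinite dimension [2], and the order of its solution is not bounded by that of the plant. Optimal controllers of arbitrarily high order occur for first-order plants [3], and also under state feedback [4]. It is therefore natural to ask what governs the order needed for a prescribed accuracy. We first review the existing approaches from this point of view.

The $Q$-design method, the finitely many variables and equations approximations, and delay augmentation [5] all depend on a truncation or delay length. So does the scaled-$Q$ method [6]. A priori estimates of a sufficient length are studied in [7]. The length must in general grow with the time constants of the problem, and the controller order usually grows with it.

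A second approach moves closed-loop poles away from the origin. In [8], one real pole is placed in order to improve the tradeoff between order and performance. A third approach uses an $\mathcal H_\infty$ design. By the inequality of Boyd and Doyle [9], this gives a controller of the plant order $n$ whose $\ell_1$ cost is within a factor $O(n)$ of optimal, for fixed numbers of inputs and outputs. That guarantee does not improve when more states are allowed.

Finally, Elia and Dahleh [1] measure the first $N$ samples of the closed loop in $\ell_1$ and the remaining ones in $\mathcal H_2$. They show that, in the Youla parameterization built from the optimal $\mathcal H_2$ controller, the solution is a finite impulse response (FIR) parameter of length $N$. Every closed loop produced by their method thus has the poles of the $\mathcal H_2$ design, together with poles at the origin.

This raises the question of the present paper. *Do the $\mathcal H_2$ poles also tell us how many further poles the $\ell_1$ problem needs, and where to put them?* We show that they do. The number is the count of resolvable harmonics of order about $\epsilon^{-1/2}$. This holds in the worst case over plants with the given poles, up to a power of $\epsilon$ with absolute exponent and a constant depending on the dimensions. The new poles can be placed at damped copies of the harmonics. We know of no published result that expresses the required order through the $\mathcal H_2$ poles.

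The idea is simplest in the scalar case, where an optimal response may be a single pulse at a large delay. The pulse can be replaced by a broad train of small pulses, located at the times when the slow modes nearly repeat their phases. The spectrum of such a train consists of sums of the modal frequencies, and each spectral line costs a limited number of states. Conversely, a response of nearly minimal norm is forced to contain these lines.

Several tools are borrowed. The pulse trains are relatives of the Bochner–Fejér kernels [10]. Chebyshev polynomials are used as in Barvinok's approximation of convex bodies [11]. The use of an operator that almost commutes with the plant is modeled on quasicentral approximate units [12].

Section II gives the setup, and Section III states the method and the main results. Section IV proves them. Section V treats computation and examples, and Section VI concludes. Three technical proofs are in the Appendix.

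## II. Notation and Problem Setup

We identify a sequence $f$ with its transform $\hat f(\lambda)=\sum_t f(t)\lambda^t$, so that products of sequences are convolutions and $\delta_t=\lambda^t$. Sequences are supported on $t\ge0$ unless they are called two-sided. Plants and controllers are real, but auxiliary sequences may be complex. As usual, $1/(1-p\lambda)$ is said to have the pole $p$. For a matrix sequence $G$, let

$$\|G\|_1=\max_a\sum_b\|G_{ab}\|_1,\qquad |G|=\sum_{a,b}\|G_{ab}\|_1 .$$

The plant has order $n\ge1$ and is given by

$$x(t+1)=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w .$$

*Assumption 2.1:*

A1) $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

A2) $D_{12}$ is injective and $D_{21}$ is surjective.

A3) For $|\zeta|=1$, the matrix $\begin{bmatrix}A-\zeta I&B_2\\C_1&D_{12}\end{bmatrix}$ is injective and the matrix $\begin{bmatrix}A-\zeta I&B_1\\C_2&D_{21}\end{bmatrix}$ is surjective.

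Let $m$ bound the dimensions of $w$ and $z$, and hence those of $u$ and $y$. Unless stated otherwise, $C$ denotes an absolute constant and $P$ a factor of the form $(2mn)^C$. Both may change from line to line.

Let $F_1$ and $F_2$ be the optimal $\mathcal H_2$ feedback and filter gains. The *$\mathcal H_2$ poles* $p_1,\dots,p_{2n}$ are the eigenvalues of $A+B_2F_1$ and $A+F_2C_2$. Put

$$\tau_i=\frac1{1-|p_i|},\qquad \tau=\max_i\tau_i,\qquad \omega_i=\frac{p_i}{|p_i|},\qquad a(\lambda)=\prod_i(1-p_i\lambda),$$

with $\omega_i=1$ when $p_i=0$.

*Fact 2.1 ([1], [14]):* The stable closed loops from $w$ to $z$ are $\Phi=H-UQV$ with $Q\in\ell_1$, where $U^\sim U=I$, $VV^\sim=I$, and $U^\sim HV^\sim$ contains only negative powers of $\lambda$. The systems $U$ and $V$ have state matrices $A+B_2F_1$ and $A+F_2C_2$. The state matrix of $H$ is block triangular with these two diagonal blocks. A parameter $Q$ of order $\nu$ gives a controller of order at most $n+\nu$.

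In particular, each entry of $H$, and each product of an entry of $U$ with an entry of $V$, has the form $\pi/a$ for a polynomial $\pi$ of degree at most $2n$. The optimal cost is

$$\mu^o=\inf_{Q\in\ell_1}\|H-UQV\|_1 .$$

*Fact 2.2:* If $f$ is a scalar stable rational function of degree at most $\nu$, then

$$\|f\|_1\le(2\nu+1)\|f\|_{\mathcal H_\infty},\tag{1}$$

$$\int_0^{2\pi}\Big|\frac{d}{d\theta}\hat f(e^{i\theta})\Big|\,d\theta\le2\pi\nu\|f\|_{\mathcal H_\infty},\tag{2}$$

$$(t+1)|f(t)|\le(\nu+1)\|f\|_1\qquad(t\ge0).\tag{3}$$

Inequality (1) is from [9], whose Hankel matrix proof also covers complex coefficients. Inequality (2) is Spijker's lemma [13]. For (3), the matrix $[f(i+j)]_{i,j\ge0}$ has rank at most $\nu+1$ and norm at most $\|f\|_1$, and each antidiagonal sum is bounded by its trace norm.

By (1), $|U|,|V|\le P$. Since $-Q$ is the causal part of $U^\sim\Phi V^\sim$, every closed loop satisfies

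$$|Q|\le P\|\Phi\|_1,\qquad |H|\le P\|\Phi\|_1.\tag{4}$$

If $\mu^o=0$, then $H=0$ and $Q=0$ is optimal. In proving upper bounds we may therefore assume $\mu^o>0$.

## III. Approximation Method and Main Results

A mode with $\tau_i\ge L$ survives for about $L$ samples, and $L$ samples resolve frequencies that differ by about $1/L$. This suggests the following count.

*Definition 3.1:* For real $L\ge1$, let $\Omega_L(k)$ be the set of products of at most $k$ factors, with repetition, taken from $\{\omega_i:\tau_i\ge L\}$. The empty product is $1$. The *harmonic count* $h(k)$ is the maximum, over $L$, of the size of a subset of $\Omega_L(k)$ whose points are at angular distance at least $1/L$ from each other.

Poles at the origin do not affect $h$. For an integer $L\ge1$, let $\Lambda_L$ consist of $1$ and of the $L$th roots of unity at angular distance less than $4\pi/L$ from some $\omega_i$ with $\tau_i\ge L$. Let $\Lambda_L^k$ be the set of products of $k$ elements of $\Lambda_L$. All these sets are closed under conjugation.

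*Properties of the Harmonic Count:* For integers $k,k'\ge1$:

P1) $h(k)\le(k+1)^{2n}$.

P2) $h(k')\le(1+2k'/k)^{2n}h(k)$.

P3) $\operatorname{card}\Lambda_L^k\le6k\,h(k)$.

*Proof:* The first property is a count of exponents.

For P2), conjugate symmetry shows that $\Omega_L(k)$ consists of the products $\prod\omega_i^{\alpha_i}$ with integer exponents and $\sum|\alpha_i|\le k$. By comparison of volumes, the integer points of the $\ell_1$ ball of radius $k'$ are covered by at most $(1+2k'/k)^{2n}$ integer translates of the ball of radius $k$. So $\Omega_L(k')$ is covered by that many rotations of $\Omega_L(k)$.

For P3), each point of $\Lambda_L^k$ is within $(4\pi k+1)/L$ of a maximal separated subset of $\Omega_L(k)$. An arc of this half-length contains at most $6k$ of the $L$th roots of unity. □

Fix an integer $k\ge1$ and $0<\epsilon<1$. Put

$$R=\big\lceil(2mn)^{C_0}/\epsilon\big\rceil,\qquad \gamma_k=\cosh\frac{\ln(24k\,h(k))}{2k},$$

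where $C_0\ge1$ is a sufficiently large absolute constant. For $j\ge0$ and $L=2^j$, put $r_j=\max\{0,1-R^3/L\}$. Let $\mathcal V_j$ be the space of real sequences in the complex span of

$$\frac{\lambda^i}{(1-r_j\xi\lambda)^{i+1}},\qquad \xi\in\Lambda_L^{2k},\quad 0\le i\le4R^4.\tag{5}$$

The method is $Q$-design with the entries of $Q$ taken from

$$\mathcal V=\sum_{0\le j\le1+\log_2\tau}\mathcal V_j .$$

Apart from $n$ and $m$, this space depends on the plant only through its $\mathcal H_2$ poles.

*Theorem 3.1:* Under Assumption 2.1, there is a parameter $Q$ with entries in $\mathcal V$ such that

$$\|H-UQV\|_1\le(1+\epsilon)\,\gamma_k\,\mu^o,$$

and such that the corresponding controller has order at most

$$(2mn)^C\,\epsilon^{-4}\ln(2/\epsilon)\;k\,h(2k).$$

The next theorem shows that the harmonics cannot be avoided by any other choice of poles.

*Theorem 3.2:* Let $p_1,\dots,p_n$ be a self-conjugate list of nonzero points of the open unit disc, with harmonic count $h$. Let $k\ge1$ be an integer and $0<\epsilon\le(112k)^{-2}$. There is a plant of order $n$ with scalar $w,u,z,y$ that satisfies Assumption 2.1, has this list as its nonzero $\mathcal H_2$ poles, and has the following property. Every stabilizing linear time-invariant controller with $\|\Phi\|_1\le(1+\epsilon)\mu^o$ has order at least

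$$\frac{\epsilon\,h(k)}{800}-n .$$

To combine the two results, fix $n$ and $m$. Let $\mathbf p$ be a nonempty self-conjugate list of at most $n$ nonzero stable poles. Consider all plants that satisfy Assumption 2.1, have order at most $n$, obey the dimension bound $m$, and have $\mathbf p$ as their nonzero $\mathcal H_2$ poles. Let $\nu(\mathbf p,\epsilon)$ be the least order that suffices for $\|\Phi\|_1\le(1+\epsilon)\mu^o$ on each of them.

*Corollary 3.1:* There are constants $c_1,c_2>0$, depending only on $n$ and $m$, such that for all such $\mathbf p$ and all $0<\epsilon<1$,

$$c_1\,\epsilon\;h(\lceil\epsilon^{-1/2}\rceil)-n\;\le\;\nu(\mathbf p,\epsilon)\;\le\;c_2\,\epsilon^{-5}\,h(\lceil\epsilon^{-1/2}\rceil).$$

The upper bound also holds for plants with more than $n$ nonzero $\mathcal H_2$ poles.

*Proof:* By P1), we have $\gamma_k\le1+\epsilon/3$ for

$$k=\big\lceil Cn\,\epsilon^{-1/2}\ln(2n/\epsilon)\big\rceil.\tag{6}$$

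Apply Theorem 3.1 with this $k$ and with $\epsilon/3$. By P2), the ratio $h(2k)/h(\lceil\epsilon^{-1/2}\rceil)$ is at most $\ln^{2n}(2/\epsilon)$ times a constant depending on $n$. The logarithms are absorbed by a factor $\epsilon^{-1/2}$, and the upper bound follows.

If $\epsilon\le112^{-2}$, the lower bound follows from Theorem 3.2 with $k=\lfloor\epsilon^{-1/2}/112\rfloor$ and P2). For larger $\epsilon$, P1) makes its left side nonpositive when $c_1$ is small. □

*Remark 3.1:* Theorem 3.1 is informative even for $k=1$. Since $h(1)\le2n+1$, it gives a cost $O(\sqrt n)\,\mu^o$, with an absolute constant, at an order polynomial in $m$ and $n$.

## IV. Upper and Lower Bounds on the Order

We obtain the controller of Theorem 3.1 by modifying a nearly optimal parameter three times. The first step restricts it to a few time scales, the second concentrates its spectrum on the harmonics, and the third makes it rational. The lower bound is proved in the last subsection.

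### A. Modifying the Youla Parameter

For a list of $d$ stable poles, define

$$g_i=\frac{(1-|p_i|)\lambda}{1-p_i\lambda},\qquad b_i=\frac{\lambda-\bar p_i}{1-p_i\lambda}=-\bar p_i+(1+|p_i|)g_i,\qquad \Pi_j=b_1\cdots b_j,$$

with $\Pi_0=1$. By (1), every product of distinct factors $b_i$ has $\ell_1$ norm at most $2d+1$.

We claim that every $f=\pi/\prod_i(1-p_i\lambda)$ with $\deg\pi\le d$ can be written as

$$f=\sum_{j=0}^dc_j\Pi_j,\qquad |c_j|\le2(2d+1)\|f\|_1.\tag{7}$$

Indeed, the functions $\sqrt{1-|p_j|^2}\,\Pi_{j-1}/(1-p_j\lambda)$ form the orthonormal Takenaka–Malmquist basis [15] of the space with $\deg\pi<d$. Expanding $(f-f(0))/\lambda$ in this basis gives

$$f=f(0)+\sum_{j=1}^d\frac{\langle f,g_j\Pi_{j-1}\rangle}{1-|p_j|}\,(\Pi_j+\bar p_j\Pi_{j-1}).$$

Every sample of $g_j\Pi_{j-1}$ has modulus at most $(1-|p_j|)(2d+1)$, and (7) follows.

We now take the $\mathcal H_2$ poles, so that $d=2n$. Let $\mathcal T$ be a bounded linear map from $\ell_1$ to two-sided $\ell_1$, applied to matrices entrywise. Write $[\mathcal T,f]y=\mathcal T(fy)-f\,\mathcal Ty$.

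Given $\Phi=H-UQV$ with $\mu=\|\Phi\|_1$, call $(i,y)$ a *test pair* if $y=\Pi_{i-1}q$, where $q$ is either $\mu\delta_0$ or an entry of $Q$. There are at most $2n(m^2+1)$ test pairs, and $\|y\|_1\le P\mu$ by (4).

*Lemma 4.1:* Suppose that $\mathcal T\delta_0=\delta_0$ and that $\|[\mathcal T,g_i]y\|_1\le\eta\|y\|_1$ for every test pair. Then

$$\big|H-U(\mathcal TQ)V-\mathcal T\Phi\big|\le P\eta\mu .$$

*Proof:* Telescoping gives

$$[\mathcal T,\Pi_j]q=\sum_{i\le j}(b_{i+1}\cdots b_j)\,(1+|p_i|)\,[\mathcal T,g_i]\,\Pi_{i-1}q .$$

With (7), this yields $\|[\mathcal T,f]q\|_1\le P\eta\mu\|f\|_1$ for every $f=\pi/a$ with $\deg\pi\le2n$ and every $q$ as above. The $(a,b)$ entry of the matrix in the lemma is

$$-[\mathcal T,H_{ab}]\delta_0+\sum_{c,e}[\mathcal T,U_{ac}V_{eb}]\,Q_{ce}.$$

The bounds $|H|\le P\mu$ and $|U|,|V|\le P$ complete the proof. □

Two observations will be used to verify the hypothesis. First, direct multiplication shows that

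$$[\mathcal T,g_i]=\frac1{1-p_i\lambda}\,[\mathcal T,\lambda]\,\frac{1-|p_i|}{1-p_i\lambda}.\tag{8}$$

The factor on the left has $\ell_1$ norm $\tau_i$, and the factor on the right has norm one.

Second, if $v\in\ell_1$ is two-sided and $\hat v(\bar\omega_i)=0$, then

$$\Big\|\frac v{1-p_i\lambda}\Big\|_1\le2\sum_s|s|\,|v(s)|.\tag{9}$$

To see this, write $v=\sum_sv(s)(\lambda^s-\bar\omega_i^{\,s})$. Each difference is $1-\omega_i\lambda$ times a Laurent polynomial of norm $|s|$, and $\|(1-\omega_i\lambda)/(1-p_i\lambda)\|_1=2$.

### B. Selection of Time Scales

Put $t_j=R2^j$ for $j\ge0$. Let $\chi_j$ be the function on $[0,\infty)$ that equals one at $t_j$, vanishes at the other nodes, is linear between consecutive nodes, and is constant on $[0,t_0]$. These functions are nonnegative and sum to one.

The following lemma is the reason that the order in Theorem 3.1 contains no factor $\log\tau$.

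*Lemma 4.2:* For every $Q\in\ell_1$, there are a set $S\subset\{0\}\cup\{j:2^j<\tau\}$ with at most $P\ln R$ elements and a parameter $Q'$ such that

$$\|H-UQ'V\|_1\le(1+P/R)\,\|H-UQV\|_1$$

and $Q'$ is supported where $\sum_{j\in S}\chi_j>0$.

*Proof:* See the Appendix. □

### C. Concentration on the Harmonics

The next lemma supplies the pulse trains described in the Introduction. Averages and inner products on $\mathbf Z/L\mathbf Z$ are taken with respect to the uniform probability measure.

*Lemma 4.3:* For each $L=2^j$ there is a real $L$-periodic sequence

$$G_L(s)=\sum_{\xi\in\Lambda_L^{2k}}c(\xi)\xi^s$$

with $c(\xi)=1$ on $\Lambda_L$ and $\operatorname{avg}|G_L|\le\gamma_k$.

*Proof:* Let $X_i$ be the space of real functions on $\mathbf Z/L\mathbf Z$ with frequencies in $\Lambda_L^i$. These spaces increase with $i$, and $X_iX_{i'}\subset X_{i+i'}$.

We minimize $\operatorname{avg}|G|$ over $G\in X_{2k}$, subject to $\operatorname{avg}(Gf)=f(0)$ for all $f\in X_1$. The constraints say that $c=1$ on $\Lambda_L$, so they are feasible. By linear programming duality, the minimum equals $f(0)$ for some $f\in X_1$ that admits a real function $F$ with

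$$|F|\le1,\qquad F-f\perp X_{2k}.$$

Let $\mathcal A$ act on $X_k$ by multiplication by $F$, followed by orthogonal projection onto $X_k$. It is a self-adjoint contraction. For $\psi\in X_{k-1}$ and $\psi'\in X_k$ we have $\langle F\psi,\psi'\rangle=\langle f\psi,\psi'\rangle$. Since $f\psi\in X_k$, it follows that $\mathcal A\psi=f\psi$. Hence $\mathcal A^i1=f^i$ for $i\le k$.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Then $T_k(f)=T_k(\mathcal A)1$ belongs to $X_k$ and has mean square at most one. The Cauchy–Schwarz inequality and P3) give

$$|T_k(f(0))|\le\sqrt{6k\,h(k)} .$$

If $f(0)=\cosh\vartheta$ with $\vartheta\ge0$, then $e^{k\vartheta}/2\le\sqrt{6k\,h(k)}$. Thus $f(0)\le\gamma_k$. □

We localize $G_L$ in time by defining the two-sided filter

$$\kappa_L(s)=\frac1L\,\varphi\Big(\frac sL\Big)G_L(s),\qquad \varphi(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^4 .$$

Note that $\kappa_1=\delta_0$. The function $\sigma(x)=(\sin\pi x/\pi x)^2$ satisfies $\sum_l\sigma(x+l)=1$, $\sigma\le1$, and $|x|\sigma(x)\le1/\pi$. Summing over residue classes modulo $L$ therefore gives

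$$\|\kappa_L\|_1\le\gamma_k,\qquad \sum_s|s|\,|\kappa_L(s)|\le\gamma_kL/\pi.\tag{10}$$

The Fourier transform $\tilde\varphi(y)=\int\varphi(x)e^{-2\pi ixy}dx$ is the cubic B-spline. It vanishes for $|y|\ge2$, and its integer translates sum to one. By Poisson summation,

$$\hat\kappa_L(e^{-i\theta})=\sum_{l\in\mathbf Z}c(e^{2\pi il/L})\,\tilde\varphi\Big(\frac{L\theta}{2\pi}-l\Big),$$

where $c=0$ outside $\Lambda_L^{2k}$. If $e^{i\theta}=\omega_i$ and $\tau_i\ge L$, only points of $\Lambda_L$ contribute. Hence

$$\hat\kappa_L(\bar\omega_i)=1\qquad\text{whenever }\tau_i\ge L.\tag{11}$$

Now define the smoothing operator by

$$\mathcal S\delta_t=\lambda^t\sum_j\chi_j(t)\,\kappa_{2^j}.$$

*Lemma 4.4:* We have $\mathcal S\delta_0=\delta_0$. In the norm induced by $\ell_1$, $\|\mathcal S\|\le\gamma_k$ and $\|[\mathcal S,g_i]\|\le4\gamma_k/R$ for every $i$.

*Proof:* The first two statements follow from the definition and (10). The sequence $[\mathcal S,\lambda]\delta_t$ vanishes for $t<t_0$. For $t_j\le t<t_{j+1}$ and $L=2^j$,

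$$[\mathcal S,\lambda]\delta_t=\frac{\lambda^{t+1}v}{RL},\qquad v=\kappa_{2L}-\kappa_L .$$

If $\tau_i\ge2L$, then $\hat v(\bar\omega_i)=0$ by (11). In this case (9) and (10) give $\|v/(1-p_i\lambda)\|_1\le2\gamma_kL$. If $\tau_i<2L$, the same norm is at most $2\gamma_k\tau_i\le4\gamma_kL$. Now apply (8). □

### D. Construction of the Controller

*Lemma 4.5:* If $\chi_j(t)\ne0$, there is $f_{j,t}\in\mathcal V_j$ with

$$\|\lambda^t\kappa_{2^j}-f_{j,t}\|_1\le C\gamma_k/R .$$

*Proof:* See the Appendix. □

*Proof of Theorem 3.1:* Start with a closed loop of norm at most $(1+1/R)\mu^o$. Lemma 4.2 gives $Q'$ and $\Phi'=H-UQ'V$ with $\|\Phi'\|_1\le(1+P/R)\mu^o$. By Lemmas 4.1 and 4.4,

$$\|H-U(\mathcal SQ')V\|_1\le\gamma_k(1+P/R)\|\Phi'\|_1 .$$

The sequence $\mathcal SQ'$ is two-sided. We replace it by the causal rational parameter

$$Q''=\sum_{t,j}\chi_j(t)\,Q'(t)\,f_{j,t}.$$

Lemma 4.5 and (4) give $|Q''-\mathcal SQ'|\le P\gamma_k\|\Phi'\|_1/R$. Consequently

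$$\|H-UQ''V\|_1\le\gamma_k(1+P/R)\mu^o .$$

The factor $P$ does not depend on $C_0$. For large $C_0$, the right side is therefore at most $(1+\epsilon)\gamma_k\mu^o$.

Only indices $j$ within distance one of $S$ occur in $Q''$. Its entries thus lie in $\mathcal V$, and they involve at most $P\ln R$ of the spaces $\mathcal V_j$. By (5) and P3), the elements of each $\mathcal V_j$ have a common denominator with at most $12k\,h(2k)(4R^4+1)$ poles, counting those at the origin. The order of $Q''$ is at most $m$ times the total number of poles. Fact 2.1 now gives the stated bound. □

### E. The Lower Bound

For an integer $s\ge0$, consider the plant

$$z=W_1w-W_2u,\qquad y=w,\qquad W_2=\prod_{i=1}^n(\lambda-p_i),\tag{12}$$

where $W_1$ is the remainder of $\lambda^s$ on division by $W_2$. Its observer canonical form has order $n$, nilpotent $A$, $C_2=0$, $D_{21}=1$, and $D_{12}\ne0$. Assumption 2.1 holds because $W_2$ has no zeros on the unit circle.

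The realization of $W_2$ is minimal. Hence the eigenvalues of $A+B_2F_1$ are the poles of the inner factor $\prod_i(\lambda-p_i)/(1-\bar p_i\lambda)$, which are the given points. The filter poles are at the origin.

A stabilizing controller $K$ of order $\nu$ is stable and gives $\Phi=W_1-W_2K$. This closed loop has degree at most $n+\nu$ and satisfies $\hat\Phi(p_i)=p_i^s$. Since $\Phi=\lambda^s$ is achievable, $\mu^o\le1$.

*Proof of Theorem 3.2:* Let $L$ attain the maximum in the definition of $h(k)$. We may assume that some $\tau_i\ge L$, since otherwise $h(k)=1$. Put $s_0=\lfloor\epsilon L\rfloor+1$. We use (12) with a delay $s\in\{0,\dots,s_0-1\}$ to be chosen.

We first show that near-optimality fixes the frequency response at the odd harmonics. Suppose that $\|\Phi\|_1\le1+\epsilon$. For $\tau_i\ge L$, define

$$z_i(t)=\operatorname{sign}(\Phi(t))\,\omega_i^{t-s},\qquad \zeta_i(t)=|p_i|^tz_i(t),$$

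with $\operatorname{sign}0=1$. The interpolation condition reads

$$\sum_t|\Phi(t)|\,\zeta_i(t)=|p_i|^s\ge1-\epsilon .$$

In particular, $|\,\|\Phi\|_1-1|\le\epsilon$. Since $|1-\zeta_i|^2\le2-2\operatorname{Re}\zeta_i$, we get $\sum_t|\Phi|\,|1-\zeta_i|^2\le4\epsilon$. Moreover, $|1-z_i|\le2|1-\zeta_i|$. The Cauchy–Schwarz inequality now gives

$$\sum_t|\Phi(t)|\,|1-z_i(t)|\le6\sqrt\epsilon .$$

Let $\omega$ be a product of an odd number, at most $k+1$, of these $\omega_i$. The corresponding product of the $z_i$ is $\operatorname{sign}(\Phi(t))\,\omega^{t-s}$. Using $|1-\prod z_i|\le\sum|1-z_i|$, we obtain

$$|\hat\Phi(\omega)-\omega^s|\le7(k+1)\sqrt\epsilon\le\tfrac18.\tag{13}$$

Next we choose the harmonics. Take $h(k)$ points of $\Omega_L(k)$ that are $1/L$-separated. At least half of them are products with the same parity of the number of factors. If that parity is even, multiply these points by one fixed $\omega_i$ with $\tau_i\ge L$. We then have at least $h(k)/2$ separated points to which (13) applies.

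An arc of half-length $2\pi/s_0$ contains at most $14/\epsilon$ of these points. A maximal $2\pi/s_0$-separated subset therefore has $J\ge\epsilon h(k)/28$ points. If $J=1$, the claimed bound is negative, so assume $J\ge2$.

For two points $\omega,\omega'$ of the subset, at angular distance $\vartheta\in[2\pi/s_0,\pi]$,

$$\frac1{s_0}\sum_{s=0}^{s_0-1}|\omega^s-\omega'^s|^2\ge2-\frac2{s_0\sin(\vartheta/2)}\ge1 .$$

The mean of $|\omega^s-\omega'^s|$ is thus at least $1/2$. Hence there is an $s$ for which the sum of these distances over the $J$ cyclically consecutive pairs is at least $J/2$. Fix this $s$, which does not depend on the controller.

By (13), every closed loop with $\|\Phi\|_1\le(1+\epsilon)\mu^o$ has total variation at least $J/4$ on the unit circle. By (2), its variation is at most $2\pi(1+\epsilon)(n+\nu)\le7(n+\nu)$. Therefore $n+\nu\ge J/28\ge\epsilon h(k)/784$. □

## V. Computation and Examples

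We first reduce the minimization over $\mathcal V$ to a finite linear program. Each entry of each closed loop with parameter in $\mathcal V$ is a ratio of polynomials of degree at most $\Delta$, with a fixed denominator, where

$$\Delta\le(2mn)^C\epsilon^{-4}\,k\,h(2k)\ln(2\tau).$$

All poles of this denominator have time constants at most $\tau$. The $\ell_1$ norm on such a space can be computed by random sampling, in the manner of [16].

*Proposition 5.1:* Let $T=\lceil C\Delta^4\tau/\epsilon\rceil$, $Z=\sum_{t<T}1/(t+1)$, and $J=\lceil C\Delta^3Z^2\epsilon^{-2}\ln(2/\epsilon)\rceil$, with $C$ sufficiently large. Draw $s_1,\dots,s_J$ independently from $\{0,\dots,T-1\}$, giving $t$ the probability $1/(Z(t+1))$. With probability at least $3/4$, all the entries $f$ just described satisfy

$$(1-\epsilon)\|f\|_1\le\|f\|_*:=\frac ZJ\sum_{l=1}^J(s_l+1)|f(s_l)|\le(1+\epsilon)\|f\|_1 .$$

*Proof:* See the Appendix. □

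Minimizing $\max_a\sum_b\|\Phi_{ab}\|_*$ over parameters in $\mathcal V$ is a linear program of size polynomial in $m$, $n$, $k$, $h(2k)$, $1/\epsilon$, and $\ln\tau$. Let $\mu_*$ be its value and $\Phi_*$ its solution. On the event of the proposition, Theorem 3.1 gives

$$\frac{\mu_*}{(1+\epsilon)^2\gamma_k}\le\mu^o\le\|\Phi_*\|_1\le\frac{\mu_*}{1-\epsilon}.$$

As in [1], we obtain both bounds and a controller without interpolation conditions. Here the gap is known before the program is solved. This controller may use all the time scales, so its order can carry a factor $\ln(2\tau)$ that is absent from Theorem 3.1.

*Example 5.1 (Slow Poles Without Resonance):* Suppose that every nonzero $\mathcal H_2$ pole satisfies $|\arg p_i|\le\beta(1-|p_i|)$ for some $\beta\ge1$. Then $\Omega_L(k)$ lies in an arc of length $2\beta k/L$, so $h(k)\le2\beta k+1$. By Theorem 3.1 and (6), an order polynomial in $m$, $n$, $\beta$, and $1/\epsilon$ suffices, however slow the poles are.

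FIR parameters have no such bound on their length. Take (12) with $p_1=p_2=e^{-1/s}$ and $s\ge25$, for which $h\equiv1$. Every closed loop satisfies

$$\sum_t\Phi(t)\,g(t)=1,\qquad g(t)=(t/s)\,e^{1-t/s}\in[0,1],$$

so $\mu^o=1$. Suppose that $Q$ is FIR of length $N\le s/2$, as in [1]. The part of $\Phi$ from time $N$ on has degree at most two. By (3), $|\Phi(t)|\le3\|\Phi\|_1/(t-N+1)$ for $t\ge N$.

It follows that at most half of $\|\Phi\|_1$ lies in $|t-s|\le s/50$. Outside this interval, $g\le1-c$ for an absolute constant $c>0$. Hence $\|\Phi\|_1\ge1/(1-c/2)$. To pass this fixed accuracy, the length $N$ must exceed $s/2$.

*Example 5.2 (Related and Unrelated Resonances):* Let the nonzero $\mathcal H_2$ poles be $\rho e^{\pm i\theta_1},\dots,\rho e^{\pm i\theta_r}$, with $0<\rho<1$ and $2r\le n$.

If $\theta_j=j\theta_1$, as for a vibrating string, then $h(k)\le2rk+1$. An order polynomial in $m$, $n$, and $1/\epsilon$ suffices for every $\rho$.

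Suppose instead that $\theta_1,\dots,\theta_r,2\pi$ are rationally independent. Then $h(k)$ is at most the number of integer points in the $r$-dimensional $\ell_1$ ball of radius $k$, with equality for $\rho$ close to one. This number is of order $k^r$. Corollary 3.1 gives

$$c_1'\,\epsilon^{\,1-r/2}-n\le\sup_{\rho<1}\nu(\mathbf p,\epsilon)\le c_2'\,\epsilon^{-5-r/2},$$

with constants depending only on $n$ and $m$. Thus each independent resonance adds one half to the exponent, up to an offset that is bounded independently of $r$. Harmonically related resonances leave the exponent bounded.

## VI. Conclusion

The poles of the optimal $\mathcal H_2$ loop determine the worst-case order of near-optimal $\ell_1$ controllers, to within the factors in Corollary 3.1. The relevant quantity is the number of resolvable harmonics of order about $\epsilon^{-1/2}$. The same harmonics provide a $Q$-design basis with an a priori guarantee.

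The lower bound concerns the worst plant with the given poles, and a particular plant may be easier. A factor of order $\epsilon^{-6}$ separates the two bounds, and we have not determined the exact power. The constants have not been optimized, and the numerical conditioning of the linear program has not been analyzed.

## Appendix

### A. Proof of Lemma 4.2

Let $\Phi=H-UQV$, and let $\mathcal X_j$ denote pointwise multiplication by $\chi_j$. For $j\ge1$, call the $i$th pole *fast* at $j$ if $t_j\ge R\tau_i$, and *slow* at $j$ if $t_j\le\tau_i/R$. Call $j\ge1$ *free* if every pole is fast or slow at $j$. At most $1+2n(2\log_2R+1)$ indices, including $j=0$, are not free.

We claim that for each test pair $(i,y)$ and each free $j$,

$$[\mathcal X_j,g_i]y=c_jg_i+e_j,\qquad \sum_{j\text{ free}}\|e_j\|_1\le\frac{12}R\|y\|_1,\tag{14}$$

where the scalar $c_j$ is zero if the pole is fast at $j$.

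Suppose first that the pole is fast. Put $x=(1-|p_i|)y/(1-p_i\lambda)$, so that $\|x\|_1\le\|y\|_1$. The slope of $\chi_j$ is at most $2/t_j$ in modulus. By (8),

$$\|[\mathcal X_j,g_i]y\|_1\le\frac{2\tau_i}{t_j}\sum_{t_{j-1}\le t<t_{j+1}}|x(t)| .$$

The sum of these bounds over the fast indices is at most $4\|y\|_1/R$.

Suppose next that the pole is slow. Put $v=\mathcal X_jy$ and $c_j=-\hat v(\bar\omega_i)$. Then

$$e_j=\mathcal X_j(g_iy)-g_i\,(v+c_j\delta_0).$$

Every sample of $g_iy$ has modulus at most $\|y\|_1/\tau_i$, so the first term has norm at most $2t_j\|y\|_1/\tau_i$. By (9), the second has norm at most $4t_j\|v\|_1/\tau_i\le4\|\mathcal X_jy\|_1/R$. Each of these two bounds sums to at most $4\|y\|_1/R$ over the slow indices. This proves (14).

We now choose weights $\theta_j\ge0$. Put $\theta_j=1$ if $j$ is not free. Put $\theta_j=0$ if $j\ge1$ and $2^j\ge\tau$; all poles are fast at these indices. On the finite set $\mathcal J$ of remaining free indices, require

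$$\sum_{j\in\mathcal J}(\theta_j-1)c_j=0,\qquad \sum_{j\in\mathcal J}(\theta_j-1)\|e_j\|_1=0$$

for every test pair, and

$$\sum_{j\in\mathcal J}(\theta_j-1)\sum_b\|\mathcal X_j\Phi_{ab}\|_1=0$$

for every row $a$. These are at most $6n(m^2+1)+m$ real linear equations, and $\theta_j\equiv1$ is a nonnegative solution. By Carathéodory's theorem, there is a nonnegative solution with at most that many nonzero entries.

Let $\Theta=\sum_j\theta_j\mathcal X_j$ and $S=\{j:\theta_j>0\}$. Then $S$ has the required size and location, and $\Theta\delta_0=\delta_0$. The row equations give $\|\Theta\Phi\|_1\le\|\Phi\|_1$. Since $\Theta-I=\sum_{j\text{ free}}(\theta_j-1)\mathcal X_j$, the other equations and (14) give

$$\|[\Theta,g_i]y\|_1\le\sum_{j\text{ free}}(\theta_j+1)\|e_j\|_1\le\frac{24}R\|y\|_1 .$$

Lemma 4.1 shows that $Q'=\Theta Q$ has the required cost. □

### B. Proof of Lemma 4.5

For $j=0$ we have $\kappa_1=\delta_0$ and $t\le2R$, so $\lambda^t\in\mathcal V_0$.

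Let $j\ge1$ and $L=2^j$, so that $RL/2\le t\le2RL$. The sequence to be approximated is

$$\psi(s)\,G_L(s-t),\qquad \psi(s)=L^{-1}\varphi((s-t)/L).$$

We approximate its envelope by binomial averaging, as in Bernstein's proof of the Weierstrass theorem. Put $x=1-r_j=\min\{1,R^3/L\}$. Define $\psi_0(s)=0$ for $s<0$, and

$$\psi_0(s)=\sum_{0\le i\le2tx}\psi(i/x)\binom si x^i(1-x)^{s-i}\qquad(s\ge0).$$

We have $2tx\le4R^4$ and

$$\sum_s\binom si r^{s-i}\xi^s\lambda^s=\frac{(\xi\lambda)^i}{(1-r\xi\lambda)^{i+1}} .$$

Hence the real sequence $f_{j,t}(s)=\psi_0(s)G_L(s-t)$ belongs to $\mathcal V_j$.

The sum of $|G_L|$ over any $L$ consecutive integers is at most $L\gamma_k$. It therefore suffices to cover $\mathbf Z$ by blocks of length at most $L$ on which the maxima of $|\psi-\psi_0|$ sum to at most $C/(LR)$. Let $Y_s$ be binomial with $s$ trials and success probability $x$.

For $0\le s\le4t$, the variable $Y_s/x$ has mean $s$ and variance at most $8L^2/R^2$. Since $|\psi''|\le C/L^3$, Taylor's formula gives

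$$|\mathbf E\,\psi(Y_s/x)-\psi(s)|\le\frac C{LR^2}.$$

Omitting the terms with $i>2tx$ changes the expectation by at most $\sup_{y>2t}\psi(y)\le C/(LR^4)$. This range is covered by at most $8R+1$ blocks, so it contributes at most $C/(LR)$.

For $s<0$ or $s>4t$, we have $|s-t|\ge RL/2$. By the fourth-power decay of $\varphi$, the block maxima of $\psi$ on this range sum to at most $C/(LR^3)$.

Finally, for $s>4t$, Chernoff's bound gives

$$\psi_0(s)\le L^{-1}\Pr(Y_s\le sx/2)\le L^{-1}e^{-sx/8}.$$

Since $Lx\ge1$ and $tx\ge R/2$, the block maxima of $\psi_0$ on this range sum to at most $Ce^{-R/4}/L$. □

### C. Proof of Proposition 5.1

The entries lie in a real space of dimension at most $\Delta+1$. Apply (7) with the $\Delta$ poles of the common denominator. Since $\|\lambda b_i'\|_1\le2\tau$, the product rule and (1) give $\|\lambda\Pi_j'\|_1\le C\Delta^2\tau$. Thus every $f$ in the space satisfies

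$$\sum_tt\,|f(t)|\le C\Delta^4\tau\|f\|_1 .$$

By the choice of $T$, the times $t\ge T$ carry at most $\eta\|f\|_1$, where $\eta=\epsilon/10$.

Let $\|f\|_1=1$. By (3), each variable $Z(s_l+1)|f(s_l)|$ lies in $[0,Z(\Delta+1)]$, and its mean lies in $[1-\eta,1]$. Hoeffding's inequality gives

$$\Pr\big(|\,\|f\|_*-1|>2\eta\big)\le2\exp\Big(-\frac{2J\eta^2}{Z^2(\Delta+1)^2}\Big).$$

The unit sphere has an $\eta$-net with at most $(3/\eta)^{\Delta+1}$ points. By the choice of $J$, with probability at least $3/4$ we have $|\,\|f\|_*-1|\le2\eta$ on the whole net.

On this event, the maximum $\alpha$ of $\|\cdot\|_*$ on the sphere satisfies $\alpha\le1+2\eta+\eta\alpha$. The minimum is at least $1-2\eta-\eta\alpha$. Both are within $\epsilon$ of one. □
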